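# A Short Analysis of Simultaneous Tensor Power Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang & Lu (2017) showed that the top $k$ components of a noisy orthogonal tensor can be found together, by matrix power iteration followed by tensor power iteration. We give a short proof of their main theorem, in which one elementary lemma on QR decomposition handles both phases. The algorithm is unchanged. The proof also removes one of their three noise conditions, as well as the eigengap from the number of tensor iterations.

## 1. Introduction

Orthogonal tensor decomposition is a basic step in learning latent variable models from moments. The tensor power method solves it with quadratic convergence, but its standard form extracts one component at a time (Anandkumar et al., 2014). Wang & Lu (2017) proposed updating $k$ vectors at once and orthogonalizing them after each update. Their starting vectors come from the matrix power method, applied to a random contraction of the tensor.

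Their analysis follows the principal angles of $k$ nested subspaces. The noisy power method of Hardt & Price (2014) is invoked to bring the tangents of these angles down to one. A separate noisy recursion is then developed for the tensor phase, and its subspace bounds are converted into bounds on individual vectors. Can one argument replace these two convergence analyses?

**Our Results.** We show that it can. In suitable coordinates, each phase orthogonalizes a product $DX$ with $D$ diagonal, and a few lines of linear algebra bound the error of every resulting column. For the matrix phase, we work in the eigenbasis of the *perturbed* matrix. There the iteration has no noise, all its steps collapse into one, and $X$ is Gaussian. For a tensor step, $D$ absorbs the eigenvalues, and $X$ differs from the first $k$ columns of the identity only by the noise and a term quadratic in the current error. No eigengap is needed in this step.

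This proves Theorem 1 of Wang & Lu (2017) in full, with two improvements. Their noise condition $\|\Phi\|\le\alpha_0\Delta^2/\sqrt{dk}$ is dropped, and $\mathcal O(\log\log\frac1\varepsilon)$ tensor iterations suffice in place of $\mathcal O(\log(\frac1\gamma\log\frac1\varepsilon))$. Beyond elementary facts, we use only Weyl's inequality and a chi-square tail bound.

**Related Works.** The algorithm is due to Wang & Lu (2017). So is the observation that averaging Gaussian contractions preserves the eigengaps, and the first part of our Lemma 3 follows that idea. We know of no other proof of their theorem. The closest later work is by Huang et al. (2018), who treat asymmetric tensors with a different initialization and likewise analyze two phases through principal angles. Sharan & Valiant (2017) analyze an orthogonalized iteration with periodic re-randomization, with a bound on the number of steps that is at least linear in $k$.

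Our matrix tools are classical. Collapsing orthogonal iteration into one factorization, and locating a column between two consecutive subspaces, are standard in the study of the QR algorithm and subspace iteration (Wilkinson, 1965; Stewart, 1976); see Zhao (2026) for a review. Our Lemma 1 is a quantitative form of that argument. Similar block computations for a Gaussian start appear in Halko et al. (2011) and Liberty (2016), and our eigenvector estimate is the one-vector argument of Davis & Kahan (1970). Our contribution is to fit the tensor step into the same lemma, and to show that the initialization is accurate enough for this to apply.

**Organization of the paper.** Section 2 sets up the problem and states the lemma on QR decomposition. Section 3 states the theorem and treats the two phases. Complete proofs are in the appendices.

## 2. Preliminaries

We write $[d]=\{1,\dots,d\}$, with $d\ge2$, and $e_1,\dots,e_d$ for the standard basis of $\mathbb R^d$. The $j$-th column of a matrix $X$ is $X_j$, and $x\circ x$ is the entrywise square of a vector $x$. Vectors carry the Euclidean norm, and matrices and tensors the operator norm. Thus $\|\Phi\|$ is the maximum of $|\Phi(x,y,z)|$ over unit vectors $x,y,z$. An argument $I_d$ leaves the corresponding mode of a tensor uncontracted.

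For $Y\in\mathbb R^{d\times k}$ of rank $k$, let $\mathrm{qr}(Y)$ be the output of the Gram–Schmidt process. This is the unique $Q$ with orthonormal columns such that $Y=QR$ for an upper triangular $R$ with positive diagonal. It is continuous in $Y$, and $\mathrm{qr}(VY)=V\,\mathrm{qr}(Y)$ for orthogonal $V$.

We will use two standard results.

- *Weyl's inequality* (Horn & Johnson, 2013, Section 4.3). If $M$ and $E$ are symmetric, the $i$-th largest eigenvalues of $M$ and $M+E$ differ by at most $\|E\|$.
- *Chi-square tail bound* (Wainwright, 2019, Example 2.11). If $\xi$ is the average of the squares of $L$ independent standard normal variables, then $\Pr[|\xi-1|>\eta]\le2e^{-L\eta^2/8}$ for $\eta\in(0,1)$.

**The tensor decomposition problem.** We are given $k\in[d]$ and $\bar T=T+\Phi$, where $\Phi$ is symmetric and

$$T=\sum_{i\in[d]}\lambda_i\cdot u_i\otimes u_i\otimes u_i$$

with orthonormal $u_i$'s. The eigenvalues satisfy $\lambda_1\ge\dots\ge\lambda_d\ge\lambda_{d+1}:=0$ and $\sum_i\lambda_i\le1$, with $\lambda_j>\lambda_{j+1}$ for $j\in[k]$. The task is to estimate $u_j$ and $\lambda_j$ for $j\in[k]$. The gap parameters are

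$$\gamma=\min_{j\in[k]}\frac{\lambda_j^2-\lambda_{j+1}^2}{\lambda_j^2}\quad\text{and}\quad\Delta=\min_{j\in[k]}\frac{\lambda_j-\lambda_{j+1}}4 .$$

They satisfy

$$0<\gamma\le1\quad\text{and}\quad 4\Delta\le\lambda_k\le 1/k.\tag{1}$$

The algorithm below commutes with orthogonal changes of basis, which preserve norms and the standard Gaussian distribution. We therefore assume in the analysis that $u_i=e_i$. With $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$, this gives

$$T(I_d,x,x)=\Lambda(x\circ x)\quad\text{and}\quad T(I_d,I_d,x)=\mathrm{diag}(\Lambda x).$$

For $Q\in\mathbb R^{d\times k}$ with orthonormal columns, our error measure is

$$\delta(Q)=\max_{j\in[k]}\sqrt{1-Q_{j,j}^2},$$

the largest distance from a column $Q_j$ to its target line $\mathbb Re_j$.

**Orthogonalizing after scaling the rows.** For $X\in\mathbb R^{d\times k}$ and $m\in[k]$, split the first $m$ columns of $X$ into the top $m\times m$ block $A_m(X)$ and the remaining block $B_m(X)$. Define

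$$\tau(X)=\max_{m\in[k]}\left\|B_m(X)A_m(X)^{-1}\right\|,$$

with $\tau(X)=\infty$ if some $A_m(X)$ is singular. An empty matrix has norm zero. The following lemma, proved in Appendix A, drives both phases.

**Lemma 1.** *Suppose $\tau(X)<\infty$ and $\rho\ge0$. Let $D=\mathrm{diag}(a_1,\dots,a_d)$, where for every $j\in[k]$ we have $a_j>0$ and $|a_i|\le\rho a_j$ for all $i>j$. Then $DX$ has rank $k$, and*

$$\delta(\mathrm{qr}(DX))\le\sqrt2\,\rho\,\tau(X).$$

The bound does not involve the condition number of $D$, and it remains useful when $\rho=1$.

## 3. Orthogonal and Symmetric Tensors of Order Three

We analyze the following algorithm.

---

**Algorithm 1** (Wang & Lu, 2017)

**Input:** $\bar T$ and integers $k,L,S,N$.

**Initialization phase:**

1. Draw $w_1,\dots,w_L\in\mathbb R^d$ and $Y^{(0)}\in\mathbb R^{d\times k}$ with independent standard normal entries.
2. Set $\bar w=\frac1L\sum_{\ell\in[L]}\bar T(I_d,w_\ell,w_\ell)$ and $\bar M=\bar T(I_d,I_d,\bar w)$.
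3. Set $Z^{(0)}=\mathrm{qr}(Y^{(0)})$, and $Z^{(s)}=\mathrm{qr}(\bar MZ^{(s-1)})$ for $s=1,\dots,S$.

**Tensor power phase:**

4. Set $Q^{(0)}=Z^{(S)}$.
5. For $t=1,\dots,N$, set $Y^{(t)}_j=\bar T(I_d,Q_j^{(t-1)},Q_j^{(t-1)})$ for all $j\in[k]$, and $Q^{(t)}=\mathrm{qr}(Y^{(t)})$.

**Output:** $\hat u_j=Q^{(N)}_j$ and $\hat\lambda_j=\bar T(\hat u_j,\hat u_j,\hat u_j)$ for $j\in[k]$.

---

**Theorem 1.** *Let $p\in(0,1)$, and suppose*

$$0<\varepsilon\le\frac{\lambda_k}2\quad\text{and}\quad\|\Phi\|\le\min\left\{\frac{\Delta\varepsilon}{2\sqrt k},\frac{\Delta}{3d}\right\}.\tag{2}$$

*Run Algorithm 1 with*

$$L\ge\frac{2048}{\gamma^2}\ln\frac{4d}p,\qquad S\ge\frac3\gamma\ln\frac{204\,d^5}{p},\qquad N\ge\log_2\left(4\ln\frac1\varepsilon\right).$$

*Then with probability at least $1-p$, we have $\|\hat u_j-u_j\|\le\varepsilon$ and $|\hat\lambda_j-\lambda_j|\le\varepsilon$ for all $j\in[k]$.*

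For $p=d^{-c}$ with any constant $c>0$, we may take $L=\mathcal O(\frac1{\gamma^2}\log d)$, $S=\mathcal O(\frac1\gamma\log d)$ and $N=\mathcal O(\log\log\frac1\varepsilon)$. The hypotheses of Wang & Lu's Theorem 1 include (2), and $\gamma\le1$, so their theorem follows.

The hypotheses of Theorem 1 are in force from now on. The next two subsections give the lemmas for the two phases, which we combine in Appendix B.4.

### 3.1. The Tensor Power Phase

If a unit vector $q$ is within distance $\delta$ of the line $\mathbb Re_j$, then $q\circ q$ is within $\sqrt2\,\delta^2$ of $e_j$ itself. Up to noise, a tensor step performs this squaring, scales the rows, and orthogonalizes. Lemma 1 with $\rho=1$ controls the last two operations. The result is the following, proved in Appendix B.1.

**Lemma 2.** *Let $Q\in\mathbb R^{d\times k}$ have orthonormal columns and $\delta(Q)\le\frac1{6\sqrt k}$. Let $Y_j=\bar T(I_d,Q_j,Q_j)$ for $j\in[k]$. Then $Y$ has rank $k$, the matrix $Q'=\mathrm{qr}(Y)$ has positive diagonal entries, and*

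$$\delta(Q')\le\max\left\{6\sqrt k\,\delta(Q)^2,\ \frac\varepsilon3\right\}.$$

**Remark.** Our starting condition is stricter than the intermediate condition of Wang & Lu, which asks only for principal-angle tangents at most one. This costs nothing in Theorem 1, since the initialization meets it. In fact, their condition does not ensure progress at each step. Take $d=3$, $k=2$, $\Phi=0$, $\lambda_3>0$, and

$$Q_1=\tfrac14(3,-\sqrt6,-1)^\top,\qquad Q_2=\tfrac14(\sqrt6,2,\sqrt6)^\top .$$

The spans of the first column and of both columns each have tangent $\sqrt7/3<1$ against their targets. Yet $3Y_2-2Y_1=\lambda_3e_3$, so the second tangent is infinite after one step. Their Lemma 1 therefore needs an additional hypothesis. Our proof does not use it.

### 3.2. The Initialization Phase

The vector $\bar w$ is close to $(\lambda_1,\dots,\lambda_d)^\top$, so $\bar M$ is close to $\Lambda^2$. The relevant gaps of $\Lambda^2$ are at least $4\Delta\lambda_k$, whereas (2) gives $\|\Phi\|\le\Delta\lambda_k/(4\sqrt k)$. Hence the noise moves each leading eigenvector by only a small multiple of $1/\sqrt k$, which is why no third noise condition is needed. We prove the precise statement in Appendix B.2.

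**Lemma 3.** *With probability at least $1-p/2$, we can write $\bar M=V\,\mathrm{diag}(\nu_1,\dots,\nu_d)\,V^\top$ with $V$ orthogonal, so that for every $j\in[k]$:*

*(a) $\nu_j>0$, and $|\nu_i|\le(1-\gamma/3)\,\nu_j$ for all $i>j$;*

*(b) $V_j$ is within distance $\frac1{9\sqrt k}$ of the line $\mathbb Re_j$.*

Every matrix step uses the same $\bar M$. In the basis $V$, the whole loop is therefore a single row scaling of a Gaussian matrix, followed by orthogonalization. One more application of Lemma 1 gives the following, proved in Appendix B.3.

**Lemma 4.** *Fix any $\bar M$ satisfying the conclusion of Lemma 3. With probability at least $1-p/2$ over $Y^{(0)}$, all the $Z^{(s)}$ are defined and $\delta(Z^{(S)})\le\frac1{8\sqrt k}$.*

## A. Proof of Lemma 1

For $m\in[k]$, the top $m\times m$ block of $DX$ is invertible. So $DX$ has rank $k$, and its first $m$ columns span the subspace $W_m=\{(x,H_mx):x\in\mathbb R^m\}$, where

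$$H_m=\mathrm{diag}(a_{m+1},\dots,a_d)\,B_m(X)A_m(X)^{-1}\,\mathrm{diag}(a_1,\dots,a_m)^{-1}.$$

The assumption on $D$ gives $\|H_m\|\le\rho\,\tau(X)$.

The $j$-th column $q$ of $\mathrm{qr}(DX)$ is a unit vector in $W_j$ that is orthogonal to $W_{j-1}$. In coordinates, these two conditions read

$$q_{>j}=H_j\,q_{\le j}\quad\text{and}\quad q_{<j}=-H_{j-1}^\top\,q_{\ge j},$$

the first being empty if $j=d$ and the second if $j=1$. Hence

$$1-q_j^2=\|q_{>j}\|^2+\|q_{<j}\|^2\le2\rho^2\tau(X)^2.\qquad\square$$

## B. Proofs for Section 3

### B.1. Proof of Lemma 2

Write $\delta=\delta(Q)$ and $J=[e_1,\dots,e_k]$. Let $D$ be diagonal with entries $\max\{\lambda_i,\lambda_k\}$. Since $DJ=\Lambda J$, we have $Y=D(J+F)$, where

$$F_j=D^{-1}\Lambda\,(Q_j\circ Q_j-e_j)+D^{-1}\Phi(I_d,Q_j,Q_j).$$

For $q=Q_j$, we have $\|q\circ q-e_j\|^2=(1-q_j^2)^2+\sum_{i\ne j}q_i^4\le2\delta^4$. Also $\|D^{-1}\Lambda\|\le1$ and $\|D^{-1}\|\le1/\lambda_k$. By (1) and (2),

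$$\|F\|\le\sqrt k\left(\sqrt2\,\delta^2+\frac{\|\Phi\|}{\lambda_k}\right)\le\sqrt{2k}\,\delta^2+\frac\varepsilon8\le\frac{\sqrt2}{36}+\frac1{16}<\frac19 .$$

As $A_m(J+F)=I_m+A_m(F)$ and $B_m(J+F)=B_m(F)$, it follows that

$$\tau(J+F)\le\frac{\|F\|}{1-\|F\|}\le\frac98\|F\|.$$

By Lemma 1 with $\rho=1$, the matrix $Y$ has rank $k$, and

$$\delta(Q')\le\frac{9\sqrt2}8\|F\|\le\frac94\sqrt k\,\delta^2+\frac\varepsilon5=\frac38\cdot6\sqrt k\,\delta^2+\frac35\cdot\frac\varepsilon3 .$$

This gives the stated bound, because $\frac38+\frac35<1$.

For the signs, replace $F$ by $\theta F$ with $\theta\in[0,1]$. The same argument shows that $\mathrm{qr}(D(J+\theta F))$ is defined and has error at most $\sqrt2/8<1$, so its diagonal entries never vanish. They are continuous in $\theta$ and equal $1$ at $\theta=0$. Hence they are positive at $\theta=1$. $\square$

### B.2. Proof of Lemma 3

Let $\xi_i=\frac1L\sum_{\ell}(e_i^\top w_\ell)^2$. By the chi-square tail bound and a union bound, with probability at least $1-p/2$ we have $|\xi_i-1|\le\gamma/16$ for all $i\in[d]$. Assume this event.

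We have $\bar w_i=\lambda_i\xi_i+r_i$, where $r=\frac1L\sum_\ell\Phi(I_d,w_\ell,w_\ell)$. By (1) and (2),

$$\|r\|\le\|\Phi\|\sum_i\xi_i\le\frac\Delta2\quad\text{and}\quad\|\bar w\|\le\frac{17}{16}+\frac18\le\frac65 .$$

Thus $\bar M=\mathrm{diag}(\mu)+E$, where $\mu_i=\lambda_i\bar w_i$ and the symmetric matrix $E=\Phi(I_d,I_d,\bar w)$ satisfy

$$|\mu_i-\lambda_i^2|\le\frac{\gamma\lambda_i^2}{16}+\frac{\Delta\lambda_i}2\quad\text{and}\quad\|E\|\le\frac65\cdot\frac{\Delta\lambda_k}{4\sqrt k}.\tag{3}$$

By Weyl's inequality, we can number an orthonormal eigenbasis $V_1,\dots,V_d$ of $\bar M$ so that its eigenvalues satisfy $|\nu_i-\mu_i|\le\|E\|$. To cover the case $k=d$, put $\mu_{d+1}=\nu_{d+1}=0$.

Take $j\in[k]$ and $j<i\le d+1$, and let $g=\lambda_j^2-\lambda_i^2$. By the definitions of the gaps, $g\ge\gamma\lambda_j^2$ and $g\ge4\Delta(\lambda_j+\lambda_i)\ge4\Delta\lambda_k$. So (3) gives

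$$|\mu_j-\lambda_j^2|+|\mu_i-\lambda_i^2|\le\frac g4\quad\text{and}\quad\|E\|\le\frac{3g}{40\sqrt k},$$

and therefore

$$\mu_j-|\mu_i|\ge\frac34g\ge10\sqrt k\,\|E\|.\tag{4}$$

For (a), these bounds yield

$$\nu_j-|\nu_i|\ge\frac34g-2\|E\|\ge\frac35\gamma\lambda_j^2\quad\text{and}\quad\nu_j\le\lambda_j^2+\frac g4+\|E\|\le\frac95\lambda_j^2 .$$

Hence $\nu_j>0$ and $\nu_j-|\nu_i|\ge\gamma\nu_j/3$.

For (b), let $v=V_j$ and $h=\min_{i\in[d]\setminus\{j\}}|\mu_i-\mu_j|$. Apply (4), exchanging the roles of $i$ and $j$ when $i<j$, to get $h>0$ and $\|E\|\le h/(10\sqrt k)$. Thus $|\nu_j-\mu_i|\ge9h/10$ for $i\ne j$. The eigenvector equation says $(\nu_j-\mu_i)v_i=(Ev)_i$, so

$$\Big(\sum_{i\ne j}v_i^2\Big)^{1/2}\le\frac{\|E\|}{9h/10}\le\frac1{9\sqrt k}.\qquad\square$$

### B.3. Proof of Lemma 4

Since $V$ is fixed, $G=V^\top Y^{(0)}$ has independent standard normal entries, and each $A_m(G)$ is almost surely invertible. Every entry of $B_m(G)A_m(G)^{-1}$ has the form $b^\top n/a^\top n$. Here $b^\top$ is a row of $B_m(G)$, $a^\top$ is a row of $A_m(G)$, and $n$ is a unit normal to the other rows of $A_m(G)$, chosen as a function of those rows.

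Given those rows, $b^\top n$ and $a^\top n$ are independent standard normal variables. Their ratio has the Cauchy density $1/(\pi(1+x^2))$, so its absolute value exceeds $K$ with probability at most $1/K$. There are at most $d^3$ entries over all $m\in[k]$. Taking $K=2d^3/p$, we obtain with probability at least $1-p/2$ that

$$\tau(G)\le dK=2d^4/p .$$

Assume this event, and let $D=\mathrm{diag}(\nu_1,\dots,\nu_d)$. By Lemma 1, $\bar M^sY^{(0)}=VD^sG$ has rank $k$ for every $s\ge0$. Products of upper triangular matrices with positive diagonals are again of that form, so induction on $s$ gives

$$Z^{(s)}=\mathrm{qr}(\bar M^sY^{(0)})=V\,\mathrm{qr}(D^sG).$$

Lemma 1, applied to $D^S$ with $\rho=e^{-\gamma S/3}$, now shows

$$\delta(V^\top Z^{(S)})\le\sqrt2\,e^{-\gamma S/3}\cdot\frac{2d^4}p\le\frac{2\sqrt2}{204\,d}\le\frac1{72\sqrt k}.$$

In other words, $Z^{(S)}_j=cV_j+z$ with $|c|\le1$ and $\|z\|\le\frac1{72\sqrt k}$. By Lemma 3(b), its distance to $\mathbb Re_j$ is at most $\frac1{9\sqrt k}+\frac1{72\sqrt k}=\frac1{8\sqrt k}$. $\square$

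### B.4. Proof of Theorem 1

The matrix $Y^{(0)}$ is independent of $\bar M$. So Lemmas 3 and 4 give $\delta(Q^{(0)})\le\frac1{8\sqrt k}$ with probability at least $1-p$. Assume this event.

Let $x_t=6\sqrt k\,\delta(Q^{(t)})$ and $b=2\sqrt k\,\varepsilon$. Then $x_0\le3/4$, and $b\le1$ by (1) and (2). Lemma 2 says that $x_{t+1}\le\max\{x_t^2,b\}$ whenever $x_t\le1$. By induction, every $Q^{(t)}$ is defined and

$$x_t\le\max\{(3/4)^{2^t},b\}\le1.$$

The choice of $N$ ensures $N\ge1$ and $(3/4)^{2^N}\le\varepsilon$. Hence $\delta:=\delta(Q^{(N)})\le\varepsilon/3$, and $Q^{(N)}$ has positive diagonal entries.

Fix $j\in[k]$ and let $q=\hat u_j$. Since $0<q_j\le1$,

$$\|q-e_j\|^2=2(1-q_j)\le2(1-q_j^2)\le2\delta^2\le\varepsilon^2 .$$

Finally, $1-q_j^3\le2(1-q_j^2)$ and $\|\Phi\|\le\varepsilon/8$, so

$$|\hat\lambda_j-\lambda_j|\le\lambda_j(1-q_j^3)+\sum_{i\ne j}\lambda_i|q_i|^3+\|\Phi\|\le3\delta^2+\frac\varepsilon8\le\varepsilon.\qquad\square$$
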